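\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tref}{\mathrm{ref}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Out-of-Distribution Alignment through Random Knockouts}
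\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model is aligned on one distribution of prompts and then used on another. We determine exactly what preference data can guarantee after such a shift. A learner compares at most $K$ responses per training prompt. Its policy is judged by its win rate against the best competitor in a given class, under the worst prompt distribution in a $\phi$-divergence ball. Preferences may be noisy and non-transitive, and the class may be misspecified. For every $K$, every divergence and every radius, we show that the minimax win rate is the value of a moment problem on $[0,1]$, and that self-play on small random knockout tournaments attains it. With two responses per prompt, no method has a better guarantee than ordinary Nash learning. Three responses are optimal for small $\chi^2$ shifts. A positive win rate under density ratios up to $M$ is possible if and only if $M<\lfloor (K+1)^2/4\rfloor$. The main step is a theorem about tournaments: whatever the pairwise preferences, a response's chances of winning random knockouts of increasing size are the moments of a distribution on $[0,1]$. We prove it by continuing the zero-sum replicator dynamics to complex time.
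\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) fits a policy to comparisons collected on a fixed source of prompts, and the prompts seen in deployment rarely follow that source. Mandal, Sasnauskas and Radanovi\'c~\cite{MSR25} ask whether a small change to the training pipeline can give provable out-of-distribution (OOD) robustness. They study robust versions of reward estimation, policy optimization and direct preference optimization (DPO) over a divergence ball, under the Bradley--Terry model. They leave open the design of robust methods for non-transitive preferences.

Convergence to the optimum of a robust loss does not tell us how well the policy does after a shift. If no policy in the class is best on all prompts, training must sacrifice some prompts, and a shift can concentrate on those. The learner also has little information about which prompts it is sacrificing, since it sees each prompt once with a few responses. A policy that wins half of its comparisons may be average on every prompt, or it may be the worst choice on half of them. We therefore study the following questions.
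\begin{quote}
\emph{What is the \textbf{best OOD win rate} that preference data can guarantee? Can a \textbf{simple self-play method} attain it with no assumption on the preferences?}
\end{quote}

\subsection{Our Contributions}
We answer both questions for every $\phi$-divergence ball and every number $K\ge2$ of responses per prompt. The answer is a constant $\kappa_K$, defined in \eqref{eq:kappa}.
\begin{itemize}
\item \textbf{Robust Self-Play}: We replace the pairwise comparison in self-play by a knockout of random size at most $K$. Any no-regret learner then reaches win rate $\kappa_K-\eps$ against every competitor under every shift in the ball (Theorem~\ref{thm:upper}). For fixed $K$, a class $\Pi$ with concentrability $C$ needs $O(C\log|\Pi|/\eps^2)$ prompts.
\item \textbf{A Matching Lower Bound}: No learner can guarantee more than $\kappa_K$ from a number of prompts that is independent of the size of the prompt space. This holds even for Bradley--Terry preferences (Theorem~\ref{thm:lower}). Non-transitivity therefore has no effect on the minimax value.
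\item \textbf{Latent Ranks in Arbitrary Tournaments}: In a random knockout, every response wins as often as if it had a random rank in a transitive population (Theorem~\ref{thm:knockout}). This is our main technical result.
\item \textbf{The Number of Responses per Prompt}: The value $\kappa_2$ is already attained without any robust training. For small $\chi^2$ shifts, a third response triples the radius tolerated at a given win rate, and further responses add nothing (Proposition~\ref{prop:values}). Under density ratios up to $M$, a positive win rate takes about $2\sqrt M$ responses. A win rate of the optimal order $1/M$ from polynomially many prompts takes order $M/\log M$ responses (Theorem~\ref{thm:tradeoff}).
\end{itemize}

\subsection{Related Work}
Distributionally robust alignment was studied in \cite{MSR25,XVP25}, the former building on the minibatch method of \cite{LCDS20}. These works analyze robust losses in reward-based models. Learning from general preferences is usually posed as a symmetric zero-sum game and solved by self-play \cite{DHS15,MVC24,SDK24,WSY25}. Recent variants consider uncertain preferences \cite{AGT26} and risk-sensitive players \cite{HGMR26}. Khalaf et al.~\cite{KWH26} use the same worst-case win rate as we do, and compute its maximizer when the shift reweights observed subpopulations with estimable preference matrices. Our shifts reweight individual prompts, whose preference matrices cannot be estimated.

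The closest guarantees come from social choice. Lemma~1 of Charikar et al.~\cite{CLR25}, for committees of size one, gives a lottery that wins with probability $1/(2M)$ on every $1/M$ fraction of the voters. This is our value for $K=\infty$ and bounded density ratios, when preferences are rankings and are fully known. We borrow their view of a competitor through its rank in the lottery. Cai and Zheng~\cite{CZ26} use self-play in a multi-player game to obtain optimal test-time scaling. For rankings, their game corresponds to a knockout of one fixed size. The exact value for finite $K$ calls for combining several sizes, with weights that may have either sign. Theorem~\ref{thm:knockout} makes such combinations valid without transitivity.

The limits of short queries to each voter are studied in \cite{HHT24,GHKV26}. Moment matching for binomial mixtures \cite{TKV17} and square-root savings from extremal polynomials \cite{LN90} are established techniques, and we use both. Random knockouts have been analyzed for players with scalar strengths \cite{BRV07,ACK17}. Our proof of Theorem~\ref{thm:knockout} starts from a Wild sum, the expansion of a quadratic evolution equation over random trees \cite{Wil51,McK66}. It ends with the Pick-function criterion for moment sequences (see \cite{LP16}). To our knowledge, the theorem and the analytic continuation that connects these two steps are new.

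\section{Preliminaries}
Let $X$ and $Y$ be finite sets of prompts and responses, and let $\calD_\src$ be the training distribution on $X$. A preference model is any family of probabilities with
\[
\calP(y\succ y'|x)+\calP(y'\succ y|x)=1 .
\]
Comparisons are independent given the prompt and the responses. The Bradley--Terry model is the case $\calP(y\succ y'|x)=1/(1+e^{r(x,y')-r(x,y)})$. To cover shifts in a population of annotators, one can include the annotator in $x$ and let the policies ignore that part. The win rate of a policy $\pi$ against $\pi'$ under a prompt distribution $\calD$ is
\[
\win(\pi,\pi';\calD)=\E_{x\sim\calD,\ y\sim\pi(\cdot|x),\ y'\sim\pi'(\cdot|x)}\,\calP(y\succ y'|x).
\]

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$. We write $d_\phi(Q,P)=\int\phi(dQ/dP)\,dP$, where any part of $Q$ singular to $P$ is charged $\lim_{t\to\infty}\phi(t)/t$ per unit mass. We use three standard facts \cite{LV87}: $d_\phi$ is jointly convex, it does not increase when one Markov kernel is applied to both arguments (data processing), and it is jointly lower semicontinuous under weak convergence on $[0,1]$. Examples are total variation (TV), with $\phi(t)=\frac12|t-1|$; $\chi^2$, with $\phi(t)=\frac12(t-1)^2$; and KL, with $\phi(t)=t\log t-t+1$. For $M\ge 1$, the \emph{ratio ball} $\{Q\le MP\}$ is obtained from $\phi=0$ on $[0,M]$ and $\phi=\infty$ elsewhere.

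Given a policy class $\Pi$ and a radius $\rho\in[0,\infty)$, the \emph{robust win rate} of $\pi$ is
\[
R(\pi)=\inf_{\pi'\in\Pi}\ \inf_{\calD:\,d_\phi(\calD,\calD_\src)\le\rho}\win(\pi,\pi';\calD).
\]
The competitor may thus be chosen with knowledge of the shift. A KL budget around a reference policy can be built into $\Pi$. Unlike the worst-case expected reward, $R$ is determined by the preferences: adding a function of $x$ to a Bradley--Terry reward leaves it unchanged.

An \emph{$(n,K)$-learner} knows everything except $\calP$ and receives $n$ independent prompts from $\calD_\src$. For each one it selects at most $K$ responses, adaptively if it wishes, and requests comparisons among them. It then outputs any policy, inside or outside $\Pi$. Every method trained on $n$ triples $(x,y^+,y^-)$ with independent prompts is an $(n,2)$-learner.

\section{Robust Self-Play}
We first define the optimal value. Call a pair $(P,Q)$ of finitely supported distributions on $[0,1]$ \emph{admissible} if $d_\phi(Q,P)\le\rho$. Write $m(P)=(\E_P S^j)_{j=1}^{K-1}$, and let $u=(\frac12,\frac13,\dots,\frac1K)$ be the moments of the uniform distribution $\Unif$ on $[0,1]$. Define
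\begin{equation}\label{eq:kappa}
V(m)=\sup\{\E_Q S:\ (P,Q)\text{ admissible},\ m(P)=m\},\qquad \kappa_K=1-V(u).
\end{equation}
The domain of $V$ is the convex hull of the curve $\{(s,\dots,s^{K-1}):s\in[0,1]\}$. Informally, $S$ is the quantile of the competitor's response among the learner's responses. It has law $P$ in training and law $Q$ after the shift, and $K$ responses reveal only $K-1$ moments of $P$.

\begin{lemma}\label{lem:coef}
There is $c\in\R^{K-1}$, depending only on $(\phi,\rho,K)$, such that $\norm{c}_1\le K6^K$ and
\begin{equation}\label{eq:support}
\E_Q[1-S]\ \ge\ \kappa_K-c^\top(m(P)-u)\qquad\text{for every admissible pair }(P,Q).
\end{equation}
\end{lemma}
The vector $c$ is a supergradient of $V$ at $u$ and does not depend on the data. If $c=0$, the pair $P=Q=\delta_1$ shows that $\kappa_K=0$, which every policy attains. We therefore assume $c\ne0$.

A \emph{random knockout} is defined recursively. A single entrant wins outright. Given $k\ge2$ entrants, shuffle them and draw $i$ uniformly from $\{1,\dots,k-1\}$. Run independent random knockouts on the first $i$ and on the last $k-i$ entrants, and compare the two winners. This uses $k-1$ comparisons.

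\begin{algorithm}[t]
\caption{Knockout Self-Play}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Finite class $\Pi$, sampling policy $\pi_\tref$, nonzero $c\in\R^{K-1}$, number of prompts $T$, stepsize $\eta$.
\STATE Set $\lambda_1(\pi)=1$ for all $\pi\in\Pi$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_t=\sum_\pi\lambda_t(\pi)\,\pi\big/\sum_\pi\lambda_t(\pi)$.
\STATE Draw $x_t\sim\calD_\src$ and $y_t\sim\pi_\tref(\cdot|x_t)$. Draw $j$ with probability $|c_j|/\norm{c}_1$.
\STATE Run a random knockout among $y_t$ and $j$ independent responses from $\pi_t(\cdot|x_t)$.
\STATE Let $Z_t$ indicate that the entrant $y_t$ won. Set $\ell_t=1-Z_t$ if $c_j>0$, and $\ell_t=Z_t$ otherwise.
\STATE For all $\pi\in\Pi$, set $\widehat\ell_t(\pi)=\ell_t\,\pi(y_t|x_t)/\pi_\tref(y_t|x_t)$ and $\lambda_{t+1}(\pi)=\lambda_t(\pi)/(1+\eta\widehat\ell_t(\pi))$.
\ENDFOR
\RETURN $\bar\pi=\frac1T\sum_{t=1}^T\pi_t$.
\end{algorithmic}
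\end{algorithm}

Algorithm~\ref{alg} rewards a response by $c_j$ times its chance of winning a knockout against $j$ samples from the current policy. It never reweights prompts. Line~7 is a variant of EXP4 \cite{ACFS02}, damped in the spirit of \cite{Neu15}, and any other no-regret update can take its place.

\subsection{Analysis}
\subsubsection{Random Knockouts}
Fix a prompt $x$ and a distribution $\mu$ on $Y$. Let $w_j(y;x,\mu)$ be the probability that a marked entrant with response $y$ wins a random knockout against $j$ independent samples from $\mu$. If preferences are a ranking and $y$ sits at quantile $s$ of $\mu$, with no ties, then $w_j=s^j$. For general preferences there are no quantiles, and the winner depends on the bracket. The next theorem shows that a random quantile exists nonetheless.

\begin{theorem}\label{thm:knockout}
For every preference model and all $x,\mu,y$, there is a probability measure $\nu_y$ on $[0,1]$ such that
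\[
w_j(y;x,\mu)=\int_0^1s^j\,d\nu_y(s)\qquad\text{for all }j\ge0 .
\]
Moreover, $\sum_y\mu(y)\,\nu_y=\Unif$.
\end{theorem}

The proof is in Appendix~\ref{app:knockout}. After the substitution $z=1-e^{-t}$, the generating functions of the $w_j$ give a solution of the replicator equation for the game $2\calP-1$. We show that this solution extends to the strip $|\Im t|<\pi$ and satisfies a positivity condition there. A singularity inside the strip would, after rescaling and averaging, produce a short vector that skew-symmetry rules out. The strip cannot be widened, since for two responses the solution can be a logistic function with poles at $\Im t=\pm\pi$.

\subsubsection{The Robust Win Rate}
For any $c\in\R^{K-1}$ and any policies $\pi_1,\dots,\pi_T$, define
\[
J_t(\pi)=\E_{x\sim\calD_\src,\,y\sim\pi(\cdot|x)}\sum_{j=1}^{K-1}c_j\,w_j\big(y;x,\pi_t(\cdot|x)\big),
\qquad
\Reg_T=\sup_{\pi\in\Pi}\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big).
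\]
Each $J_t$ is an ordinary expected reward under the training distribution. Theorem~\ref{thm:knockout} turns a bound on this regret into a statement about every shift.

\begin{lemma}\label{lem:transfer}
Let $\bar\pi=\frac1T\sum_t\pi_t$. For every $\pi\in\Pi$ and every prompt distribution $\calD$, there are finitely supported $P,Q$ on $[0,1]$ with
\[
d_\phi(Q,P)\le d_\phi(\calD,\calD_\src),\qquad \win(\bar\pi,\pi;\calD)=\E_Q[1-S],\qquad c^\top(m(P)-u)\le \Reg_T/T .
\]
\end{lemma}

To bound the regret of Algorithm~\ref{alg} we use a coverage condition.
\begin{assumption}[Concentrability]\label{asn}
Every $\pi\in\Pi$ is absolutely continuous with respect to $\pi_\tref$, and $\E_{x\sim\calD_\src,\,y\sim\pi_\tref(\cdot|x)}\big[(\pi(y|x)/\pi_\tref(y|x))^2\big]\le C$.
\end{assumption}
This affects only the number of prompts. It holds with $C=|Y|$ for the uniform policy, and with $C=|\Pi|$ for the average of the policies in $\Pi$.

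\begin{theorem}\label{thm:upper}
Let $c$ be as in Lemma~\ref{lem:coef}. For every preference model, every class $\Pi$ and all policies $\pi_1,\dots,\pi_T$,
\[
R(\bar\pi)\ \ge\ \kappa_K-\Reg_T/T .
\]
If $\Pi$ is finite and Assumption~\ref{asn} holds, then Algorithm~\ref{alg} with
\[
T\ge\frac{8C\norm{c}_1^2\log(2|\Pi|/\delta)}{\eps^2},\qquad \eta=\sqrt{\frac{2\log(2|\Pi|/\delta)}{CT}}
\]
is a $(T,K)$-learner that achieves $R(\bar\pi)\ge\kappa_K-\eps$ with probability at least $1-\delta$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. The bound does not involve $|X|$ or the smallest probability of a prompt. For TV it also covers shifts to prompts outside the support of $\calD_\src$.

The theorem applies to the log-linear class of \cite{MSR25}, with $d$-dimensional features of norm at most $1$ and parameters of norm at most $B$. Parameters within distance $\eps$ give policies within TV distance $\eps$ on every prompt. Running the algorithm on a net therefore replaces $\log|\Pi|$ by $d\log(1+2B/\eps)$ and costs another $\eps$.

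\subsubsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $n\ge1$, $K,N\ge2$ and $\eps>0$. Let $|Y|=N$, and let $\Pi$ consist of the $N$ policies that always give one fixed response. There are $X$ and $\calD_\src$ such that, for every $(n,K)$-learner, some preference model forces its output $\widehat\pi$ to satisfy
\[
\E\,R(\widehat\pi)\le\kappa_K+1/N+\eps .
\]
The model can be taken to be a strict ranking on each prompt. If the learner requests a bounded number of comparisons, it can instead be taken to be Bradley--Terry.
\end{theorem}

The proof (Appendix~\ref{app:lower}) hides one response whose quantile has law $P$ among responses with uniform quantiles. When $m(P)=u$, every set of $K$ responses appears in uniformly random order, so the hidden response cannot be found. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \emph{$\kappa_K$ is the supremum of the win rates that can be guaranteed for all finite classes from a number of prompts independent of $|X|$}.

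\section{The Number of Responses per Prompt}
We now evaluate $\kappa_K$. Let $M_K=\lfloor(K+1)^2/4\rfloor$, so that $M_2,M_3,M_4,M_5=2,4,6,9$.

\begin{proposition}\label{prop:values}\
\begin{enumerate}
\item[(a)] $\kappa_2=\inf\{q:d_\phi(\Ber(q),\Ber(\frac12))\le\rho\}$. Every policy with win rate at least $\frac12$ against all of $\Pi$ under $\calD_\src$ has robust win rate at least $\kappa_2$.
\item[(b)] $\kappa_K>0$ if and only if $\rho<d_\phi(\Ber(1),\Ber(1/M_K))$. This reads $\rho<1-1/M_K$ for TV, $\rho<\log M_K$ for KL, and $M<M_K$ for the ratio ball.
\item[(c)] $\kappa_K$ is nondecreasing in $K$, with limit $\kappa_\infty=\inf\{\E_Q[1-S]:d_\phi(Q,\Unif)\le\rho\}$. The limit is $(1-\rho)^2/2$ for TV with $\rho\le1$, and $1/(2M)$ for the ratio ball.
\item[(d)] For $\chi^2$ and $\rho\le\frac16$, we have $\kappa_2=\frac12-\sqrt{\rho/2}$ and $\kappa_3=\kappa_\infty=\frac12-\sqrt{\rho/6}$. Moreover, for $K=3$ and $c=(1-\gamma,\gamma)$ with $\gamma\in(0,1]$, all $\pi\in\Pi$ and all $\calD$ satisfy
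\[
\win(\bar\pi,\pi;\calD)\ge\frac12-\frac\gamma{12}-\frac{d_{\chi^2}(\calD,\calD_\src)}{2\gamma}-\frac{\Reg_T}{T}.
\]
\end{enumerate}
\end{proposition}

By (a) and Theorem~\ref{thm:lower}, no method trained on one pair per prompt has a better worst-case guarantee than a Nash policy of the training game. This includes robust RLHF and robust DPO, though it does not preclude gains on particular datasets. By (d), the optimal method for a small $\chi^2$ ball is simple: run self-play, and on a fraction $\gamma=\sqrt{6\rho}$ of the prompts use a knockout among three responses.

The factor $\norm{c}_1^2$ in Theorem~\ref{thm:upper} can be exponential in $K$. The next theorem shows that this is unavoidable, and determines how responses can be traded for prompts.

\begin{theorem}\label{thm:tradeoff}
Consider the ratio ball with parameter $M$.
\begin{enumerate}
\item[(a)] Suppose $K\ge16\sqrt M$, $\Pi$ is finite and Assumption~\ref{asn} holds. With a suitable $c$, Algorithm~\ref{alg} achieves $R(\bar\pi)\ge1/(64M)$ with probability at least $1-\delta$ from $O\big(CM^2e^{O(M/K)}\log(2|\Pi|/\delta)\big)$ prompts.
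\item[(b)] For all $K\ge2$, Theorem~\ref{thm:lower} also holds with the bound $\E R(\widehat\pi)\le n\,4^{-\lfloor M/(22K)\rfloor}+1/N+\eps$.
\end{enumerate}
\end{theorem}

Taking $N=\lceil256M\rceil$ in (b), an expected robust win rate of $1/(128M)$ requires $n\ge4^{\lfloor M/(22K)\rfloor}/(256M)$ prompts, on instances with $C=|\Pi|=O(M)$. For $K\ge16\sqrt M$, the number of prompts needed is thus $e^{\Theta(M/K)}$ up to factors polynomial in $M$. The proofs for this section are in Appendices~\ref{app:values} and~\ref{app:tradeoff}.

\section{Conclusion}
The OOD win rate that preference data can guarantee is determined by the ambiguity set and the number of responses compared on each prompt. Knockout self-play attains it for arbitrary preferences, which gives a minimax-optimal answer to the question on non-transitive preferences in \cite{MSR25}.

Our optimality is in the worst case over instances. A particular instance may allow a higher robust win rate, and we do not show that the algorithm finds it. Algorithm~\ref{alg} also collects comparisons online and enumerates $\Pi$. The first part of Theorem~\ref{thm:upper} allows any policy optimizer with low regret in its place, but we have not tested this on language models.

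\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:knockout}}\label{app:knockout}
Fix $x$ and $\mu$. For $a,b\in Y$ write $\mu_a=\mu(a)$, $w_j(a)=w_j(a;x,\mu)$, $W_{ab}=\calP(a\succ b|x)$ and $A_{ab}=2W_{ab}-1$. The matrix $A$ is skew-symmetric with entries in $[-1,1]$.

Let $h_k(a)=k\,w_{k-1}(a)$. By symmetry, the winner among $k$ independent samples from $\mu$ has response $b$ with probability $\mu_bh_k(b)$. In particular, $\sum_b\mu_bw_{k-1}(b)=1/k$. Among $k\ge2$ entrants, the first split puts the marked entrant in a part of size $i$ with probability $2i/(k(k-1))$. It must win that part and then beat the winner of the other. Hence
\[
(k-1)\,h_k(a)=2\sum_{i=1}^{k-1}h_i(a)\sum_bW_{ab}\,\mu_b\,h_{k-i}(b).
\]
For $|z|<1$, let $F_a(z)=\sum_{j\ge0}w_j(a)z^{j+1}$. The recursion says that $F_a''=2F_a'\sum_bW_{ab}\mu_bF_b'$. Since $F_a(0)=0$ and $F_a'(0)=1$, we get $F_a'=\exp(2\sum_bW_{ab}\mu_bF_b)$. Also $\sum_b\mu_bF_b(z)=-\log(1-z)$. Near $t=0$, the functions $G_a(t)=F_a(1-e^{-t})$ therefore satisfy
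\begin{equation}\label{eq:G}
G_a'=\exp\Big(\sum_bA_{ab}\,\mu_bG_b\Big),\qquad G_a(0)=0,\qquad\sum_a\mu_aG_a(t)=t .
\end{equation}
Consequently $p_a=\mu_aG_a'$ solves the replicator equation
\begin{equation}\label{eq:rep}
p_a'=p_a\,(Ap)_a,\qquad p(0)=\mu .
\end{equation}
The following lemma will rule out singularities of $p$.

\begin{lemma}\label{lem:blowup}
The equation $\xi_a'=-\xi_a\big(1+(A\xi)_a\big)$ has no bounded solution $\xi:[v_0,\infty)\to\C^Y$ such that $\norm{\xi(v)}_1\ge1$ for all $v$ and $\limsup_{v\to\infty}\norm{\Re\xi(v)}_1<2$.
\end{lemma}
\begin{proof}
Suppose such a solution exists. Its set of limit points as $v\to\infty$ is nonempty, compact and invariant under the flow. It does not contain $0$, and the maximum of $\norm{\Re\xi}_1$ over it is less than $2$. By Birkhoff's recurrence theorem, every nonempty compact invariant set contains a recurrent orbit. So there are a solution $\zeta$ in this set and times $v_k\to\infty$ with $\zeta(v_k)\to\zeta(0)$.

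Let $I=\{a:\zeta_a(0)\neq0\}$, which is nonempty. Coordinates outside $I$ vanish identically. Coordinates in $I$ never vanish, and they satisfy
\[
\frac{d}{dv}\log|\zeta_a|=-1-(A\Re\zeta)_a .
\]
Let $q$ be a subsequential limit of $v_k^{-1}\int_0^{v_k}\Re\zeta(v)\,dv$. Then $q$ is supported on $I$ and $\norm q_1<2$. Averaging the last display over $[0,v_k]$ gives $(Aq)_a=-1$ for all $a\in I$. In particular, $q\ne0$.

By skew-symmetry, $0=q^\top Aq=-\sum_aq_a$. The positive and negative parts $q^+$ and $q^-$ thus have a common mass $\alpha\in(0,1)$. But
\[
\alpha=-(q^+)^\top Aq=(q^+)^\top Aq^-\le\alpha^2,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:strip}
Each $G_a$ extends holomorphically to the strip $|\Im t|<\pi$, and $\Im G_a(t)\ge0$ whenever $0<\Im t<\pi$.
\end{lemma}
\begin{proof}
Fix $\beta\in(0,\pi/2)$ and put $\omega=\pi-2\beta$. Consider the rhombi
\[
\Omega_\theta=\{t\in\C:\ |\Im t|+\tan\beta\cdot|\Re t|<\theta\}.
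\]
They have the following \emph{cone property}. If $t_0\in\overline{\Omega_\theta}$, $0<r<\Im t_0$ and $|\varphi|<\omega/2$, then $t_0-ire^{i\varphi}$ lies in the upper half of $\Omega_\theta$. This holds because $\cos\varphi>\tan\beta\,|\sin\varphi|$.

Call $\theta>0$ \emph{good} if every $G_a$ extends holomorphically to $\Omega_\theta$ with $\Im G_a\ge0$ on the upper half. Any holomorphic extension to a rhombus is real on the real axis and satisfies \eqref{eq:G}. The function
\[
H_a(t)=\int_0^1\Re G_a'(\Re t+is\Im t)\,ds
\]
is then continuous. It equals $\Im G_a(t)/\Im t$ off the real axis, and equals $G_a'(t)>0$ on it. Hence small values of $\theta$ are good.

It suffices to show that $\omega$ is good, since $\Omega_\omega$ increases to the strip as $\beta\downarrow0$. Suppose it is not. Then the supremum $\theta$ of the good values is itself good, and $\theta<\omega$. By \eqref{eq:G} and reflection,
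\begin{equation}\label{eq:imag}
\sum_a\mu_a|\Im G_a(t)|=|\Im t|<\theta\qquad\text{on }\Omega_\theta .
\end{equation}
We show in two steps that some larger value is good.

\emph{Step 1: the functions extend across the boundary.} Let $p^{[k]}$ be the Taylor coefficients of $p$ at a point $t\in\Omega_\theta$. Equation \eqref{eq:rep} gives $(k+1)\|p^{[k+1]}\|_1\le\sum_{i=0}^k\|p^{[i]}\|_1\|p^{[k-i]}\|_1$, so $\|p^{[k]}\|_1\le\norm{p(t)}_1^{k+1}$ by induction. Thus $p$ extends to a neighborhood of a boundary point $t_0$ as soon as
\begin{equation}\label{eq:extend}
|t-t_0|\cdot\norm{p(t)}_1<1\qquad\text{for some }t\in\Omega_\theta .
\end{equation}
For real $t$, the vector $p(t)$ is a probability vector, so \eqref{eq:extend} holds at the two real corners. By reflection it remains to treat $\Im t_0>0$.

For large $v$, put $t=t_0-ie^{-v}$ and $\xi(v)=(t-t_0)\,p(t)$. By \eqref{eq:rep}, $\xi$ solves the equation of Lemma~\ref{lem:blowup}. For $\sigma\in\{-1,1\}^Y$, define
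\[
f(\tau)=\sum_a\sigma_a\mu_a\,G_a\big(t_0-i\tau^{\omega/\pi}\big).
\]
By the cone property, $f$ is holomorphic on the disc $|\tau-r|<r$ for some $r>0$. By \eqref{eq:imag}, it maps this disc into the strip $|\Im f|<\theta$. The Schwarz--Pick lemma for maps from a disc into a strip gives
\[
|f'(\tau)|\le\frac{4\theta}{\pi}\cdot\frac{r}{r^2-|\tau-r|^2}.
\]
For real $\tau$ with $\tau^{\omega/\pi}=e^{-v}$, we have $\tau f'(\tau)=(\omega/\pi)\,\sigma^\top\xi(v)$. Letting $\tau\downarrow0$ yields
\[
\limsup_{v\to\infty}|\sigma^\top\xi(v)|\le2\theta/\omega<2 .
\]
This holds for every sign vector, so $\xi$ is bounded and $\limsup\norm{\Re\xi(v)}_1<2$. Lemma~\ref{lem:blowup} now gives $\norm{\xi(v)}_1<1$ for some $v$, which is \eqref{eq:extend}.

We have extended $p$ to a disc centered at each boundary point. If two of these discs meet, their intersection is convex and meets the convex set $\Omega_\theta$, so the two extensions agree. By compactness, $p$ extends to $\Omega_{\theta'}$ for some $\theta'>\theta$. Integrating $p_a$ extends $\mu_aG_a$. Integrating the first equation in \eqref{eq:G} then extends every $G_a$, including those with $\mu_a=0$.

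\emph{Step 2: positivity is strict.} Suppose $\Im G_a(t_0)=0$ for some $t_0\in\overline{\Omega_\theta}$ with $\Im t_0>0$. By \eqref{eq:G} and \eqref{eq:imag}, we have $G_a'(t_0)=|G_a'(t_0)|e^{i\psi}\ne0$, where
\[
\psi=\sum_bA_{ab}\mu_b\Im G_b(t_0),\qquad|\psi|\le\theta<\frac\pi2+\frac\omega2 .
\]
Choose $\varphi$ with $|\varphi|<\omega/2$ and $|\psi+\varphi|<\pi/2$. The derivative of $\Im G_a$ at $t_0$ in the direction $-ie^{i\varphi}$ is $-|G_a'(t_0)|\cos(\psi+\varphi)<0$. By the cone property, $\Im G_a$ is then negative somewhere in the upper half of $\Omega_\theta$, which is impossible.

So every $H_a$ is positive on the compact set $\overline{\Omega_\theta}$, and hence on a larger rhombus. This contradicts the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knockout}]
The map $z\mapsto-\log(1-z)$ sends $\C\setminus[1,\infty)$ onto the strip, and it sends the upper half-plane onto the upper half of the strip. By Lemma~\ref{lem:strip}, $F_a$ extends to $\C\setminus[1,\infty)$, with $\Im F_a\ge0$ on the upper half-plane. Therefore $f(z)=-F_a(1/z)$ is holomorphic on $\C\setminus[0,1]$, is real on $\R\setminus[0,1]$, has nonnegative imaginary part on the upper half-plane, and satisfies $zf(z)\to-1$ at infinity.

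By Nevanlinna's representation theorem and Stieltjes inversion \cite[Chapter~3]{Akh65}, any such function equals $\int(s-z)^{-1}d\nu_a(s)$ for a probability measure $\nu_a$ on $[0,1]$. Comparing expansions at infinity gives $w_j(a)=\int s^jd\nu_a$. Finally, $\sum_a\mu_a\nu_a$ has moments $1/(j+1)$, so it is uniform.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the shifted Legendre polynomials $L_i$ \cite{Gau04}. They are orthogonal on $[0,1]$ and satisfy $L_i(1)=1$, $|L_i|\le1$ on $[0,1]$, and $\int_0^1L_i^2=1/(2i+1)$. The absolute values of the coefficients of $L_i$ sum to $\sum_k\binom ik\binom{i+k}k\le6^i$.

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Since $(P,P)$ is admissible, $V$ takes values in $[0,1]$. Mixtures of admissible pairs are admissible by joint convexity, so $V$ is concave. The point $u$ is interior to the domain of $V$. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[0,1]$ and has integral zero. Hence $V$ has a supergradient $c$ at $u$, and
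\[
\E_QS\le V(m(P))\le V(u)+c^\top(m(P)-u).
\]
This is \eqref{eq:support}.

Taking $P=Q=\delta_s$ shows that $g(s)=V(u)+\sum_jc_j(s^j-u_j)$ is nonnegative on $[0,1]$. Its integral is $V(u)\le1$, so $|\int_0^1 gL_i|\le1$ for all $i$. Expanding $g$ in the $L_i$ gives $\norm c_1\le\sum_{i<K}(2i+1)6^i\le K6^K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Theorem~\ref{thm:knockout} and Carath\'eodory's theorem, for each $(t,x,y)$ there is a finitely supported distribution $\nu_{t,x,y}$ on $[0,1]$ whose $j$th moment is $w_j(y;x,\pi_t(\cdot|x))$ for all $j<K$. Let $P$ and $Q$ be the images of $\calD_\src$ and $\calD$ under the Markov kernel
\[
x\ \mapsto\ \frac1T\sum_{t=1}^T\sum_y\pi(y|x)\,\nu_{t,x,y}.
\]
The first claim is data processing. A knockout with two entrants is a single comparison, so $\E_QS=\win(\pi,\bar\pi;\calD)$, which gives the second claim. For the third, $c^\top m(P)=\frac1T\sum_tJ_t(\pi)$. Also $J_t(\pi_t)=c^\top u$, because each of $j+1$ independent and identically distributed entrants wins with probability $1/(j+1)$.
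\end{proof}

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{asn}, for any nonzero $c$ and the stepsize of Theorem~\ref{thm:upper}, Algorithm~\ref{alg} satisfies $\Reg_T\le\norm c_1\sqrt{8CT\log(2|\Pi|/\delta)}$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the rounds before $t$. For $\pi\in\Pi$,
\[
\E_t\widehat\ell_t(\pi)=\bar\ell_t(\pi):=\frac{\sum_j\max\{c_j,0\}-J_t(\pi)}{\norm c_1},\qquad\E_t\widehat\ell_t(\pi)^2\le C .
\]
Put $\Phi_t=\sum_\pi\lambda_t(\pi)$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$ and $\bar\ell_t$ is affine,
\[
\E_t\frac{\Phi_{t+1}}{\Phi_t}\le e^{-\eta\bar\ell_t(\pi_t)+\eta^2C},\qquad
\E_t\frac{\lambda_t(\pi)}{\lambda_{t+1}(\pi)}\le e^{\eta\bar\ell_t(\pi)} .
\]
Apply Markov's inequality to the corresponding nonnegative supermartingales and take a union bound. With probability at least $1-\delta$, for all $\pi\in\Pi$,
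\[
\frac{\delta}{2|\Pi|}\,e^{-\eta\sum_t\bar\ell_t(\pi)}\le\lambda_{T+1}(\pi)\le\Phi_{T+1}\le\frac{2|\Pi|}\delta\,e^{-\eta\sum_t\bar\ell_t(\pi_t)+\eta^2CT}.
\]
Taking logarithms gives $\Reg_T/\norm c_1\le\eta CT+2\log(2|\Pi|/\delta)/\eta$. Substituting $\eta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\calD$ is in the ball, the pair in Lemma~\ref{lem:transfer} is admissible. By \eqref{eq:support}, $\win(\bar\pi,\pi;\calD)\ge\kappa_K-\Reg_T/T$ for every $\pi\in\Pi$. The second statement follows from Lemma~\ref{lem:regret}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For a distribution $P$ on $[0,1]$, let $\Delta(P)$ be the TV distance between the laws of $\Bin(K-1,S)$ under $S\sim P$ and under $S\sim\Unif$. Binomial probabilities are polynomials of degree $K-1$ in $S$, so $\Delta(P)=0$ when $m(P)=u$. Theorem~\ref{thm:lower} follows by applying the next lemma to a nearly optimal pair in \eqref{eq:kappa}.

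\begin{lemma}\label{lem:hidden}
For every admissible pair $(P,Q)$, the conclusion of Theorem~\ref{thm:lower} holds with the bound $\E_Q[1-S]+n\Delta(P)+1/N+\eps$.
\end{lemma}
\begin{proof}
\emph{The instance.} Let $s_1,\dots,s_r$ be the points in the union of the supports, with masses $p_i$ under $P$ and $q_i$ under $Q$. Fix a large integer $B$. The set $X$ has $\sum_i\lfloor Bp_i\rfloor$ \emph{ordinary} prompts, each of mass $1/B$ under $\calD_\src$. It also has $r$ \emph{special} prompts, the $i$th of mass $p_i-\lfloor Bp_i\rfloor/B$.

We draw the preference model at random. The $i$th special prompt has type $i$. Ordinary prompts receive types uniformly at random, subject to exactly $\lfloor Bp_i\rfloor$ having type $i$. Thus type $i$ has total mass $p_i$. Draw a hidden response $a$ uniformly from $Y$. On a prompt of type $i$, response $a$ has utility $s_i$. All other utilities are independent and uniform on $[0,1]$. Each prompt ranks the responses by utility, and almost surely there are no ties.

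Let $\calD$ multiply the mass of every prompt of type $i$ by $q_i/p_i$ if $p_i>0$. If $p_i=0$, let it place mass $q_i$ on the $i$th special prompt. Then $d_\phi(\calD,\calD_\src)=d_\phi(Q,P)\le\rho$. Draw a test prompt $x^\star\sim\calD$ and a response $\widehat y\sim\widehat\pi(\cdot|x^\star)$. Averaged over the random model, $\E R(\widehat\pi)$ is at most the probability that $\widehat y$ beats $a$ on $x^\star$.

\emph{An ideal experiment.} Consider the following experiment, in which every prompt drawn receives fresh utilities. The training prompts are independent uniform ordinary prompts, and their types are drawn independently from $(p_i)$. The test type $i$ is drawn independently from $(q_i)$. The test prompt is an independent uniform ordinary prompt if $p_i>0$, and is the $i$th special prompt otherwise.

The true experiment differs from this one only through repeated prompts, special prompts with $p_i>0$, and the sampling of types without replacement. Their TV distance therefore tends to zero as $B\to\infty$, uniformly over learners. Choose $B$ so that it is at most $\eps/2$. From now on we work in the ideal experiment.

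\emph{The learner cannot find $a$.} We may reveal to the learner the full ranking of the responses it has selected so far. On one training prompt, let $S\sim P$ be the utility of $a$. Assign independent uniform utilities $U_1,U_2,\dots$ to the other responses in the order in which they are selected.

The learner's observations on this prompt can be simulated from the relative order of $(S,U_1,\dots,U_{K-1})$ and independent randomness. Indeed, $U_K$ is needed only when $a$ is never selected. In that case only the order of $U_1,\dots,U_{K-1}$ has been used, and given that order the position of $U_K$ is uniform. In turn, the relative order of $(S,U_1,\dots,U_{K-1})$ consists of a uniform ordering of the $U$'s and an independent count $\Bin(K-1,S)$ of those below $S$.

Replacing $P$ by $\Unif$ on all $n$ prompts thus changes the law of the observations by at most $n\Delta(P)$ in TV, for each value of $a$. After this replacement all training utilities are independent and uniform, so the observations are independent of $a$. Hence
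\[
\Pr(\widehat y=a)\le1/N+n\Delta(P).
\]
If $\widehat y\ne a$, its utility on the test prompt is a fresh uniform variable, so it beats $a$ with probability $1-s_i$ on type $i$. In the true experiment, $\widehat y$ therefore beats $a$ with probability at most $\E_Q[1-S]+1/N+n\Delta(P)+\eps/2$. Some realization of the model is at least as bad for the learner as this average.

For the Bradley--Terry statement, use the utilities multiplied by $\Lambda$ as rewards. As $\Lambda\to\infty$, the probability that any of boundedly many comparisons between distinct responses contradicts the ranking tends to zero. A large $\Lambda$ costs at most another $\eps/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:values}}\label{app:values}
We use classical quadrature rules for $\Unif$, all of which have positive weights \cite{Gau04}. Gauss rules can be made exact to any given degree. The Radau rule has $k$ interior nodes and the node $1$. It is exact to degree $2k$ and gives weight $1/(k+1)^2$ to $1$. The Lobatto rule has $k-1$ interior nodes and the nodes $0$ and $1$. It is exact to degree $2k-1$ and gives weight $1/(k(k+1))$ to $1$.

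\begin{proof}
(a) The kernel $s\mapsto\Ber(s)$ preserves means and admissibility. For $K=2$ we may therefore restrict \eqref{eq:kappa} to Bernoulli pairs, which gives the formula. Now suppose a competitor beats the given policy with probability $p\le\frac12$ under $\calD_\src$, and with probability $q$ under some $\calD$ in the ball. By data processing, $(\Ber(p),\Ber(q))$ is admissible. The concave function $V$ is maximal at $1$, so it is nondecreasing. Hence $q\le V(p)\le V(\frac12)$.

(b) Let $P^\star$ be the Radau rule if $K=2k+1$, and the Lobatto rule if $K=2k$. Then $m(P^\star)=u$ and $P^\star(\{1\})=1/M_K$. If $d_\phi(\Ber(1),\Ber(1/M_K))\le\rho$, the pair $(P^\star,\delta_1)$ is admissible, so $\kappa_K=0$.

Conversely, suppose $\kappa_K=0$. A weak limit of nearly optimal pairs gives a distribution $P$ with $m(P)=u$ and $d_\phi(\delta_1,P)\le\rho$. Let $g$ be the polynomial of degree $K-1$ with $g(1)=1$, a double zero at each interior node of $P^\star$, and a simple zero at $0$ in the Lobatto case. It is nonnegative on $[0,1]$, so
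\[
\alpha:=P(\{1\})\le\E_Pg=\E_{P^\star}g=1/M_K .
\]
By data processing, $d_\phi(\Ber(1),\Ber(\alpha))\le\rho$. The left side is nonnegative and convex in $\alpha$ and vanishes at $\alpha=1$, so it is nonincreasing. The inequality therefore also holds at $1/M_K$.

(c) Increasing $K$ adds constraints to \eqref{eq:kappa}, so $\kappa_K$ is nondecreasing. Let $d_\phi(Q,\Unif)\le\rho$, and cut $[0,1]$ into intervals of length at most $\eps$. Send each point to a draw from a Gauss rule for the uniform distribution on its interval, exact to degree $K-1$. This kernel turns $(\Unif,Q)$ into an admissible pair with moments $u$, and it moves the mean of $Q$ by at most $\eps$. Hence $\kappa_K\le\kappa_\infty$.

Conversely, take pairs $(P_K,Q_K)$ within $1/K$ of optimal. Then $P_K\to\Unif$ weakly, and any weak limit point $Q$ of $Q_K$ satisfies $d_\phi(Q,\Unif)\le\rho$. Hence $\lim_K\kappa_K\ge\kappa_\infty$. For TV, the optimal $Q$ moves the mass of $[0,\rho]$ to the point $1$. For the ratio ball, it is uniform on $[1-1/M,1]$.

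(d) The value of $\kappa_2$ follows from (a), since $d_{\chi^2}(\Ber(q),\Ber(\frac12))=2(q-\frac12)^2$. Let $v$ be the variance of $P$ and let $d=d_{\chi^2}(Q,P)$, which we may assume finite. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E_QS-\E_PS\le\sqrt{2dv}\le\gamma v+\frac{d}{2\gamma}.
\end{equation}
Taking $\E_PS=\frac12$ and $v=\frac1{12}$ gives $\kappa_3\ge\frac12-\sqrt{\rho/6}$. The density $1+\sqrt{24\rho}\,(s-\frac12)$ is nonnegative for $\rho\le\frac16$, and it shows that $\kappa_\infty\le\frac12-\sqrt{\rho/6}$. Finally, for $c=(1-\gamma,\gamma)$ and $b=\E_PS-\frac12$,
\[
c^\top(m(P)-u)=b+\gamma\big(v+b^2-\tfrac1{12}\big).
\]
The pair from Lemma~\ref{lem:transfer} thus has $b+\gamma v\le\gamma/12+\Reg_T/T$. Combining this with \eqref{eq:cs} proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
\begin{proof}
(a) Let $r=\lceil16M/K\rceil$, $k=\lceil4M/r^2\rceil$ and $\Lambda=kr^2$. Since $K\ge16\sqrt M$, we have $r\le2\sqrt M$, and so $4M\le\Lambda\le8M$. Define
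\[
p(v)=r^{-2}\sum_{i<r}(2i+1)L_i(v),\qquad g(s)=s^k\,p(s^k)^2 .
\]
Then $p(1)=1$, $|p|\le1$ on $[0,1]$, and $\int_0^1p^2=r^{-2}$. The degree of $g$ is $k(2r-1)<16M/r\le K$, and $g(0)=0$. Let $c$ be its coefficient vector, so that $\norm c_1\le36^{r-1}\le36^{16M/K}$.

On $[0,1]$ we have $g\ge0$, and
\[
\int_0^1g(s)\,ds=\frac1k\int_0^1v^{1/k}p(v)^2\,dv\le\frac1\Lambda .
\]
Markov's inequality for polynomials gives $|p'|\le2(r-1)^2$ on $[0,1]$. Hence $|g'|\le k(1+4(r-1)^2)\le4\Lambda$, and since $g(1)=1$ we get $1-s\ge(1-g(s))/(4\Lambda)$.

By Lemma~\ref{lem:regret}, taking $T\ge128\,CM^2\norm c_1^2\log(2|\Pi|/\delta)$ gives $\Reg_T/T\le1/(4M)$ with probability at least $1-\delta$. For any competitor and any $\calD$ in the ratio ball, the pair from Lemma~\ref{lem:transfer} then satisfies
\[
\E_Qg\le M\,\E_Pg\le M\Big(\frac1\Lambda+\frac1{4M}\Big)\le\frac12 .
\]
Therefore $\E_Q[1-S]\ge1/(8\Lambda)\ge1/(64M)$.

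(b) Let $k=\lfloor M/(22K)\rfloor$. The claim is trivial if $k=0$, so assume $k\ge1$ and put $b=k/(2eK)$. If $b\ge1$, then $M>K^2\ge M_K$. In that case $\kappa_K=0$ by Proposition~\ref{prop:values}(b), and Theorem~\ref{thm:lower} applies.

Otherwise, construct $P$ from $\Unif$ as follows. Replace the part on $[0,1-b]$ by a Gauss rule exact to degree $K-1$. Replace the part on $[1-b,1]$ by the Radau rule exact to degree $2k$. Then
\[
P(\{1\})=\frac{b}{(k+1)^2}\ge\frac1{8eKk}\ge\frac1M,
\]
so $(P,\delta_1)$ is admissible. The expectations of $(1-S)^j$ under $P$ and $\Unif$ agree for $j\le\min\{2k,K-1\}$, and they differ by at most $b^j$ for $2k<j\le K-1$.

The generating function of $\Bin(K-1,1-S)$ is $\sum_j\binom{K-1}j\,\E[(1-S)^j]\,(z-1)^j$, and the absolute values of the coefficients of $(z-1)^j$ sum to $2^j$. Hence
\[
\Delta(P)\le\sum_{j>2k}\binom{K-1}{j}(2b)^j\le\sum_{j>2k}\Big(\frac{2eKb}{j}\Big)^j\le\sum_{j>2k}2^{-j}=4^{-k}.
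\]
Lemma~\ref{lem:hidden} with $Q=\delta_1$ completes the proof.
\end{proof}

\end{document}
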